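# Multi-objective multi-armed bandits with scalarizations chosen online: the minimax regret

Claude

*Autonomous unpublished manuscript*

Abstract—**We determine, up to logarithmic factors, the minimax regret of multi-objective multi-armed bandits when a decision maker who sees all past rewards announces a new scalarization function in every round. With $K$ arms, $D$ objectives and horizon $T\ge K^2$, the regret for monotone Lipschitz scalarizations is $\sqrt{KT}$ for $D\le2$, $K^{1-1/D}\sqrt T$ for $D=3,4$, and $K^{1/2+1/D}T^{3/4-1/D}$ for $D\ge5$. Thus the single-objective rate $\sqrt T$ survives up to exactly four objectives, whereas UCB1 with shared samples suffers $T^{1-1/D}$. These rates follow from one formula that covers Lipschitz scalarizations on every compact reward space. For Chebyshev scalarizations the regret is $\sqrt{KTD}$, even if only the reference point moves. Our algorithm checks each scalarization against the rewards that arrive after it is announced. The lower bounds use scalarizations that look uniformly random to the learner, yet are correlated with its estimation error. We also characterize the classes of scalarizations that admit sublinear regret.**

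## I. Introduction

A scalarization function expresses how one objective is traded against another, and it is rarely settled before the first rewards are seen. In their study of multi-objective multi-armed bandits (MO-MABs), Drugan and Nowé [8] run a separate copy of UCB1 [3] for each of $S$ scalarizations, and their regret bound is a sum of $S$ terms. They point out that good weights and reference points must be searched for during learning, and they propose, without a bound, an algorithm that selects scalarizations online. This raises a basic question. What does it cost to serve *all* scalarizations from one stream of samples, when each new scalarization may be a reaction to those samples?

In this paper, we answer the question for linear, Chebyshev, Lipschitz and unrestricted scalarizations. For the Pareto regret, MO-MABs are known to be no harder than single-objective bandits [12], [19], because one objective suffices to find one optimal arm. In our setting, the number of objectives determines the exponents of the regret.

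Section II introduces the classes of scalarizations. Section III defines the regret and states the main theorem. The closest models are bandits with cross-learning [5] and reinforcement learning with adversarial linear preferences [18], where optimism with shared samples gives $\sqrt T$ regret. For nonlinear scalarizations chosen online, two known methods apply. Optimism with uniform confidence bounds gives $T^{1-1/D}$ for Lipschitz functions [9]. Reduction to online linear regression over a grid [1], [11] gives $T^{3/4}$. We show that the true exponent is $\max\{1/2,\,3/4-1/D\}$, which is smaller than both for every $D\ge3$. We know of no earlier lower bound in this model that exceeds $\sqrt{KT}$ by more than logarithms.

Section IV presents our algorithm. The reuse of samples for adaptively chosen functions is also the subject of adaptive data analysis [6], [10], [15], whose methods keep the sample secret from the analyst. Here every reward vector is public, and the algorithm has no secret state.

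Section V gives the lower bound. Section VI applies both bounds to each class, and Section VII concludes. The two main proofs are in the Appendix.

## II. Classes of scalarization functions

There are $K\ge2$ arms. Arm $i$ returns independent rewards with an unknown distribution $P_i$ on a reward space $\mathcal X$, usually a subset of $[0,1]^D$. The objectives may be dependent. A *scalarization* is a measurable function $f:\mathcal X\to[0,1]$, and we write $Pf=\int f\,dP$.

### A. Linear and Chebyshev functions

A *linear* scalarization is a convex combination of the objectives. A *Chebyshev* scalarization has the form
$$f(\mathbf x)=\min_{1\le j\le D}\omega^j(x^j-z^j),$$
with positive weights and a reference point $\mathbf z$. We normalize it by requiring values in $[0,1]$, rather than weights that sum to one.

### B. Lipschitz and unrestricted functions

The *monotone Lipschitz* class contains the scalarizations on $[0,1]^D$ that are nondecreasing in each objective and 1-Lipschitz for the maximum norm. It includes the linear functions, the Chebyshev functions with weights at most one, and ordered weighted averages.

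More generally, we consider all 1-Lipschitz scalarizations on a compact metric space. On a finite reward space, such as $\{0,1\}^D$ for Bernoulli objectives, we consider *all* scalarizations.

### C. Layered representations

Our algorithm handles these classes through one structure. A *layer* consists of a map $\pi_j:\mathcal X\to[N_j]=\{1,\dots,N_j\}$ and a scale $a_j>0$. We say that $J$ layers *represent* a class $\mathcal F$ with error $\epsilon$ if every $f\in\mathcal F$ has a constant $c_f$ and *components* $g_j:[N_j]\to[0,1]$ such that
$$\Big|f(\mathbf x)-c_f-\sum_{j=1}^Ja_j\,g_j(\pi_j(\mathbf x))\Big|\le\epsilon\qquad\text{for all }\mathbf x. \tag{1}$$

## III. Performance against an adaptive decision maker

### A. The scalarized regret

The horizon $T\ge K$ is known. In round $t$, the decision maker announces $f_t\in\mathcal F$, the policy pulls an arm $A_t$, and both observe a fresh reward from $P_{A_t}$. A decision maker is any rule, possibly randomized, for choosing $f_t$ from the past. The minimax regret is
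$$R^*(\mathcal F)=\inf_{\text{policy}}\ \sup_{P_1,\dots,P_K,\ \text{rule}}\ \mathbb E\sum_{t=1}^T\Big(\max_iP_if_t-P_{A_t}f_t\Big).$$
As usual for adaptive adversaries, the supremum allows the rule to depend on the distributions.

The value $P_if$ is the expected scalarized reward. It is the quantity in the index of [8, Algorithm 2], and the appropriate criterion when each outcome is experienced separately [14]. The regret in [8, Eq. (4)] scalarizes the mean vector instead. The two agree for linear functions. For Lipschitz functions of the mean vector it suffices to estimate $D$ means, so adaptivity poses no difficulty there.

### B. Sharing the samples in UCB1

The natural improvement of [8] is *pooled UCB1*. It pulls the arm that maximizes the empirical mean of $f_t$ over all its past rewards, plus a bonus.

Suppose that, with probability $1-1/T$, every such mean over $n$ rewards has error at most $\sqrt{V/n}$. With this bonus, the usual argument gives regret $O(\sqrt{VKT})$. Hoeffding's inequality and a union bound give:

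- $V=O(\ln T)$ for any sequence of scalarizations fixed in advance;
- $V=O(\ln(DT))$ for linear scalarizations;
- $V=O(N+\ln T)$ for all scalarizations on $N$ points.

For Chebyshev functions, $Pf=\int_0^1P(f>u)\,du$ and the sets $\{f>u\}$ are orthants. Orthants cut out at most $(n+1)^D$ subsets of $n$ points, so the Vapnik–Chervonenkis inequality [16] gives $V=O(D\ln T)$.

For rich classes these bounds are poor, and the fault lies with the algorithm.

*Example 1:* Let arm 1 be uniform on $2T$ points and let arm 2 always return one further point. Allow any bonuses that are determined by the history before $f_t$ is announced. Let $f$ equal $1$ on the points already returned by arm 1, $0$ on its other points, and $3/4$ on the point of arm 2.

If arm 1 has at least as large a bonus as arm 2, the decision maker announces $f$, and arm 1 is pulled. Otherwise it announces $1-f$, and arm 2 is pulled. Either way, pooled UCB1 loses at least $1/4$ in every round after initialization. Theorem 1 shows that the optimal regret is only about $T^{3/4}$.

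The embedding of Section VI-C turns this example into regret of order $T^{1-1/D}$ for monotone Lipschitz functions. The empirical mean of the linear term added there is absorbed in the bonus. □

### C. The minimax regret

Define
$$H(N)=T\ln\Big(1+\frac{KN}T\Big),\qquad \rho(N)=\min\Big\{\sqrt N,\ H(N)^{1/4},\ \sqrt{T/K}\Big\}.$$
Note that $\rho(N)\ge1$. We write $A\approx B$ if each side is at most $C(\ln T)^{3/2}$ times the other. The constant $C$ is absolute, except in part (c), where it depends on $D$.

**Theorem 1:** Let $T\ge K\ge2$.

(a) For all scalarizations on a space of $N\ge2$ points, $R^*\approx\sqrt{KT}\,\rho(N)$.

(b) Let $\mathcal X$ be a compact metric space of diameter 1, and let $N(a)$ be the largest number of points at pairwise distance at least $a$. For the 1-Lipschitz scalarizations,
$$R^*\approx\sqrt{KT}\,\sup_{0<a\le1}a\,\rho(N(a)).$$

(c) For the monotone Lipschitz scalarizations on $[0,1]^D$ and $T\ge K^2$,
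$$R^*\approx\begin{cases}\sqrt{KT},&D\le2,\\ K^{1-1/D}\sqrt T,&D=3,4,\\ K^{1/2+1/D}\,T^{3/4-1/D},&D\ge5.\end{cases}$$
For $T\le K^2$, we have $R^*\approx T(K/T)^{1/\max\{D,2\}}$.

(d) For the Chebyshev scalarizations with $D\ge2$, $R^*\approx\min\{T,\sqrt{KTD}\}$. The lower bound holds with Bernoulli objectives and fixed, equal weights.

Table I compares these rates with the bounds for pooled UCB1.

TABLE I. Regret for $T\ge K^2$, up to logarithms. All entries are capped at $T$.

| scalarizations | bound for pooled UCB1 | minimax regret |
|---|---|---|
| linear | $\sqrt{KT}$ | $\sqrt{KT}$ |
| Chebyshev | $\sqrt{KTD}$ | $\sqrt{KTD}$ |
| monotone Lipschitz, $D=3$ | $K^{1/3}T^{2/3}$ | $K^{2/3}\sqrt T$ |
| monotone Lipschitz, $D=4$ | $K^{1/4}T^{3/4}$ | $K^{3/4}\sqrt T$ |
| monotone Lipschitz, $D\ge5$ | $K^{1/D}T^{1-1/D}$ | $K^{1/2+1/D}T^{3/4-1/D}$ |
| all on $N$ points, $K\le N\le T/K$ | $\sqrt{KTN}$ | $K^{3/4}N^{1/4}\sqrt T$ |
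| all on $\{0,1\}^D$, $2^D\ge T^2$ | $T$ | $\sqrt K\,D^{1/4}T^{3/4}$ |

## IV. The prospective UCB algorithm

The decision maker can fit a scalarization to past rewards, but not to future ones. We therefore use the past as a reference distribution, and correct it when later rewards contradict it on a scalarization that was actually announced.

Fix a representation (1) and let $\Lambda=2\ln(2JT)$. We keep one estimate for each arm and layer, and drop both indices to describe it. Let $c_u\in[N]$ be the image under $\pi$ of the reward from the arm's $u$-th pull. Let $g^{(u)}$ be the component of the scalarization announced in the round of that pull.

After $k\ge1$ pulls, the arm is in *epoch* $n$, the largest power of two with $n\le k$. Let $\hat P$ be the empirical distribution of $c_1,\dots,c_n$, and set
$$Q^0(c)=\frac{n\hat P(c)+1}{n+N}.$$
Let $\mathcal C_k$ be the set of distributions $Q$ on $[N]$ that satisfy
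$$|Q(S)-\hat P(S)|\le\sqrt{N\Lambda/n}\qquad\text{for all }S\subseteq[N], \tag{2}$$
$$\Big|Qg^{(u)}-\frac1{v-u+1}\sum_{w=u}^vg^{(u)}(c_w)\Big|\le\sqrt{\frac{\Lambda}{v-u+1}}\qquad\text{for all }n<u\le v\le k. \tag{3}$$
The estimate is
$$Q_k=\arg\min_{Q\in\mathcal C_k}\mathrm{KL}(Q\,\|\,Q^0), \tag{4}$$
or $Q^0$ if $\mathcal C_k$ is empty. In Algorithm 1, $Q_{i,j}$ is the current estimate for arm $i$ and layer $j$, and $n_i$ is the current epoch of arm $i$.

**Algorithm 1: Prospective UCB**

> **Require:** horizon $T$ and layers $(\pi_j,a_j)$
>
> 1. Discard the layers with $\rho(N_j)=\sqrt{T/K}$. If none is left, play arbitrarily.
> 2. Set $W\leftarrow\sum_ja_j\rho(N_j)$ and $\gamma\leftarrow\sqrt{KT/\Lambda}\,/\,W$. Play each arm once.
> 3. In every later round:
>    - Receive $f_t$, with components $g_j$.
>    - Set $U_i\leftarrow\sum_ja_jQ_{i,j}g_j+2W\sqrt{\Lambda/n_i}$ for each $i$, and $\iota\leftarrow\arg\max_iU_i$.
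>    - Set $p_i\leftarrow1/(K+\gamma(U_\iota-U_i))$ for $i\ne\iota$, and give the remaining probability to $\iota$.
>    - Pull $A_t\sim p$ and update its estimates by (4).

**Theorem 2:** Suppose the layers represent $\mathcal F$ with error $\epsilon$. For all reward distributions and every decision maker, the expected regret of Algorithm 1 is at most
$$2\epsilon T+18\sqrt{\Lambda KT}\,\sum_{j=1}^Ja_j\,\rho(N_j).$$

The index $U_i$ is not a valid upper confidence bound, and the decision maker can make it fail in any given round. However, a failure on a pulled arm is exposed by (3) after about $n/\rho^2$ further pulls. The resulting correction uses up part of $\mathrm{KL}(P\|Q^0)$, which is only about $\ln(1+N/n)$. Failures are therefore rare on pulled arms, and the randomization controls their cost on the other arms.

Several ingredients are known. The sampling rule is the inverse gap weighting of [1], [11]. Relative entropy is used to count corrections in [13], and the cost of delayed feedback is studied in [17]. The improvement comes from combining a reference distribution fitted to the public sample with the constraints (3), and from randomizing only against the error in excess of the bonus.

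## V. A lower bound for all policies

All our lower bounds on rates come from one class. On the space $[M]\times\{-1,1\}^L$, let $\mathcal H_{M,L}$ consist of the functions
$$h_{\phi,\ell}(x,s)=\mathbf 1\{\phi_x=1\text{ and }s_\ell=1\},\qquad\phi\in\{-1,1\}^M,\ \ell\in[L].$$

**Theorem 3:** Let $1\le M\le T/K$, $L\ge1$ and $r=\min\{\sqrt M,(KML)^{1/4}\}$. Then
$$R^*(\mathcal H_{M,L})\ge\frac{\sqrt{KT}}{640}\Big(r-160\sqrt{\ln K}\Big).$$

With a constant scalarization, the problem contains the Bernoulli bandit, whose minimax regret is of order $\sqrt{KT}$ [4]. Using that bound when $r\le320\sqrt{\ln K}$, we obtain, for an absolute $c>0$,
$$R^*(\mathcal H_{M,L})\ge c\,r\sqrt{KT/\ln K}. \tag{5}$$

In the proof, the decision maker works in phases. In each phase it secretly selects an arm and correlates $\phi$ with the learner's remaining error about that arm. Given the history, $\phi$ is exactly uniform whichever arm was selected. The old samples therefore do not identify the good arm, and the learner must solve a new bandit problem. The correlation is weak enough for this to be repeated about $r^2$ times.

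## VI. Comparing the classes of scalarizations

We now deduce Theorem 1 from Theorem 2 and (5).

### A. Finite reward spaces

The upper bound in (a) is Theorem 2 with one layer and $\epsilon=0$.

For the lower bound, take $M=\min\{\lfloor N/2\rfloor,\lfloor T/K\rfloor\}$ and $L=\lfloor\log_2(N/M)\rfloor\ge1$. Then $M2^L\le N$, so $\mathcal H_{M,L}$ embeds in the class. Also $M\ge\rho(N)^2/3$.

If $M=\lfloor N/2\rfloor$, then $KML\ge KN/3\ge H(N)/3$. Otherwise $KM\ge T/2$ and $\ln(1+KN/T)\le\ln(1+N/M)\le3L$, so $KML\ge H(N)/6$. In both cases $r\ge\rho(N)/2$, and (5) proves (a).

### B. Lipschitz scalarizations

We use chaining, as in [9]. Let $J=\lceil\log_2T\rceil$. Let $S_0$ be a single point and, for $j\ge1$, let $S_j$ be a largest $2^{-j}$-separated set. Every point lies within $2^{-j}$ of $S_j$.

Let $\pi_J(\mathbf x)$ be the point of $S_J$ nearest to $\mathbf x$, and let $\pi_{j-1}(\mathbf x)$ be the point of $S_{j-1}$ nearest to $\pi_j(\mathbf x)$, with ties broken in a fixed order. The difference $f(\pi_j\mathbf x)-f(\pi_{j-1}\mathbf x)$ depends only on $\pi_j\mathbf x$ and has absolute value at most $2^{1-j}$. This gives (1) with
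$$a_j=4\cdot2^{-j},\qquad N_j=N(2^{-j}),\qquad\epsilon\le1/T.$$
Theorem 2 yields the upper bound in (b).

Conversely, any function from an $a$-separated set to $[0,a]$ is 1-Lipschitz, and it extends to a 1-Lipschitz scalarization on $\mathcal X$. Hence $R^*$ is at least $a$ times the minimax regret on $N(a)$ points. This proves (b).

### C. Monotone Lipschitz scalarizations

Let $\Gamma=\sup_{N\ge2}N^{-1/D}\rho(N)$. On the cube, $N(a)\le(2/a)^D$, so (b) bounds $R^*$ by $\sqrt{KT}\,\Gamma$ up to logarithms.

For the converse, fix $N\ge2$ and put $a=N^{-1/D}/3$. Identify the $N$ outcomes of a finite problem with $a$-separated points of $[0,1/3]^D$. When the finite problem returns $\mathbf x$, return $\mathbf x$ or $\mathbf 1-\mathbf x$ according to an independent fair coin.

Given a scalarization $h$ of the finite problem, set $g(\mathbf x)=g(\mathbf 1-\mathbf x)=a\,h(\mathbf x)$ on these $2N$ points. Extend $g$ to a 1-Lipschitz scalarization, and announce
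$$f(\mathbf x)=\frac{g(\mathbf x)+x^1+\dots+x^D}{D+1}.$$
This function is monotone and 1-Lipschitz, with values in $[0,1]$. Every arm has mean vector $(1/2,\dots,1/2)$, so all gaps are those of the finite problem multiplied by $a/(D+1)$. Part (a) now gives $R^*\approx\sqrt{KT}\,\Gamma$.

It remains to evaluate $\Gamma$. Suppose $T\ge K^2$. Then $\rho(N)$ is of order $\sqrt N$ for $N\le K$, and of order $(KN)^{1/4}$ for $K\le N\le T/K$. For $N=yT/K$ with $y\ge1$, it is at most $(T\ln(1+y))^{1/4}$. Up to a constant depending on $D$, the supremum is therefore attained at:

- $N=2$ if $D\le2$;
- $N=K$ if $D=3,4$;
- $N=\lceil T/K\rceil$ if $D\ge5$.

If $T\le K^2$, then $\rho(N)$ is of order $\min\{\sqrt N,\sqrt{T/K}\}$. Substituting these values proves (c).

### D. Chebyshev scalarizations

The upper bound in (d) was shown in Section III-B. For the lower bound, take $L=\lfloor D/2\rfloor$ and $M=\min\{L,\lfloor T/K\rfloor\}$, so that $r=\sqrt M$.

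Encode $(x,s)$ as a vector in $\{0,1\}^D$. Coordinate $x$ is $0$, coordinate $M+\ell$ is $(1+s_\ell)/2$ for each $\ell\in[L]$, and all other coordinates are $1$. Then $h_{\phi,\ell}$ is the minimum of the coordinates in the set $\{j\le M:\phi_j=-1\}\cup\{M+\ell\}$. This is the Chebyshev function with unit weights whose reference point is $0$ on that set and $-1$ elsewhere. Now (5) proves (d). ■

Parts (a) and (d) show that the rate of uniform convergence does not determine the regret. Chebyshev functions of $D$ objectives and unrestricted functions on $D$ points both have worst-case uniform error about $\sqrt{D/n}$. For fixed $K$, their regrets grow like $D^{1/2}$ and $D^{1/4}$, respectively.

### E. Classes with sublinear regret

Uniform convergence does determine whether learning is possible at all. A set $S$ is *$\alpha$-shattered* by $\mathcal F$ if there is a function $w$ on $S$ such that, for each subset, some $f\in\mathcal F$ is at least $w+\alpha$ on that subset and at most $w-\alpha$ on the rest of $S$. We assume the usual measurability of suprema over $\mathcal F$.

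**Proposition 1:** For fixed $K\ge2$, $R^*(\mathcal F)=o(T)$ if and only if, for each $\alpha>0$, the $\alpha$-shattered sets have bounded size.

*Proof:* By [2], the condition implies that the empirical distribution $\hat P_n$ of $n$ samples satisfies $\sup_P\mathbb E\sup_f|\hat P_nf-Pf|\to0$. Pulling each arm $\lceil\sqrt T\rceil$ times and then acting greedily on these samples gives regret $o(T)$.

For the converse we use a one-time pad, in the spirit of [15]. Suppose arbitrarily large sets are $\alpha$-shattered. By the pigeonhole principle, there are arbitrarily large sets, each with a constant $w$, on which $\mathcal F$ realizes every pattern of *high* values, at least $w+\alpha/2$, and *low* values, at most $w-\alpha/2$.

Index such a set by $[K]\times[M]\times\{0,1\}^T$, where $M\ge4T/\alpha$. Draw independent uniform keys $s_{i,x}\in\{0,1\}^T$, and let arm $i$ be uniform on the $M$ points $(i,x,s_{i,x})$.

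In round $t$, draw a uniform arm $I_t$. Set $b(i,x)=s_{i,x}(t)\oplus\mathbf 1\{i=I_t\}$ if the pair $(i,x)$ has not yet been observed, and $b(i,x)=0$ otherwise. Announce a function, determined by $t$ and $b$, that is high at $(i,x,s)$ exactly when $s(t)\ne b(i,x)$.

The key bits in $b$ have not been used before, so $I_t$ is independent of what the policy has seen. On unobserved pairs, arm $I_t$ is high and all other arms are low. Its advantage is thus at least $\alpha-2T/M\ge\alpha/2$, and the regret is at least $\alpha T/4$. ■

For example, monotone functions shatter every antichain. Monotonicity alone therefore permits linear regret already for two objectives.

## VII. Conclusion

We determined the price of choosing scalarizations online. It is at most logarithmic for linear functions and a factor $\sqrt D$ for Chebyshev functions. For monotone Lipschitz functions, the dependence on the number of arms worsens from three objectives on, and the dependence on the horizon from five. The exponent of the horizon never exceeds $3/4$, but attaining the optimal rate requires more than sharing samples in UCB1.

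Three questions remain. Our bounds differ by logarithmic factors. The convex programs (4) have size polynomial in $T$ for fixed $D$, but exponential in $D$. Finally, our upper bound covers concave Lipschitz scalarizations, but we do not know their exact rate.

## References

[1] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

[2] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 44(4):615–631, 1997.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1):48–77, 2002.

[5] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider. Contextual bandits with cross-learning. In *NeurIPS*, 2019.

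[6] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3(1):146–158, 1975.

[8] M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: a study. In *IJCNN*, 2013.

[9] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40(1):40–50, 1969.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In *STOC*, 2015.

[11] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[12] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

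[13] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[14] C. F. Hayes, T. Verstraeten, D. M. Roijers, E. Howley, and P. Mannion. Expected scalarised returns dominance: A new solution concept for multi-objective decision making. arXiv:2106.01048, 2021.

[15] T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2):264–280, 1971.

[17] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 48(7):1959–1976, 2002.

[18] J. Wu, V. Braverman, and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. In *NeurIPS*, 2021.

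[19] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *ICML*, 2023.

## Appendix

We use Pinsker's inequality in the form $(Qg-Q'g)^2\le\frac12\mathrm{KL}(Q\|Q')$ for $g$ with values in $[0,1]$.

### A. Proof of Theorem 2

Write $\rho_j=\rho(N_j)$. A discarded layer adds at most $a_jT=a_j\rho_j\sqrt{KT}$ to the regret, and the error in (1) adds at most $2\epsilon T$. It therefore suffices to bound by $18W\sqrt{\Lambda KT}$ the regret for the values
$$y_i=\sum_ja_jP_i(g_j\circ\pi_j).$$
From here on, sums run over the retained layers. For each of them, $\rho_j$ equals $\sqrt{N_j}$ or $H(N_j)^{1/4}$.

**The good event.** Draw the rewards of each arm in advance as an independent sequence. For a given arm and layer, let $P$ be the true distribution of the cells $c_u$.

By Hoeffding's inequality, $P$ violates (2) in a given epoch with probability at most $2^Ne^{-2N\Lambda}\le2e^{-2\Lambda}$. The function $g^{(u)}$ is fixed before the $u$-th pull. Given the history at that moment, $c_u,c_{u+1},\dots$ are independent with law $P$. So $P$ violates a given constraint (3) with probability at most $2e^{-2\Lambda}$.

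There are at most $T^2$ such events for each arm and layer. Let $G$ be the event that the true distributions lie in all the sets $\mathcal C_k$. Then
$$\Pr(G^c)\le2KJT^2e^{-2\Lambda}\le1/T.$$

**The excess error in one epoch.** For a pull made after $k$ earlier pulls of the arm, in epoch $n$, define
$$e_k=\Big(|Q_kg^{(k+1)}-Pg^{(k+1)}|-2\rho\sqrt{\Lambda/n}\Big)_+.$$
We claim that on $G$, summing over the pulls made in this epoch,
$$\sum_ke_k^2\le\frac{2n}{\rho^2}\,\mathrm{KL}(P\|Q^0). \tag{6}$$

If $n\le\rho^2$, every $e_k$ is zero. Otherwise let $B=\lceil n/\rho^2\rceil\le2n/\rho^2$. Put $d_k=\mathrm{KL}(Q_k\|Q^0)$ and $d=\mathrm{KL}(P\|Q^0)$. Within the epoch, the sets $\mathcal C_k$ are closed, convex and decreasing, and they contain $P$. The Pythagorean inequality for relative entropy projections [7] states that
$$\mathrm{KL}(Q\|Q_k)\le\mathrm{KL}(Q\|Q^0)-d_k\qquad\text{for all }Q\in\mathcal C_k. \tag{7}$$
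In particular, $d_k$ is nondecreasing and lies in $[0,d]$.

Let $k^*$ be the last index in the sum, and suppose $k+B\le k^*$. Both $Q_{k+B}$ and $P$ satisfy (3) with $u=k+1$ and $v=k+B$. Their values on $g^{(k+1)}$ thus differ by at most $2\sqrt{\Lambda/B}\le2\rho\sqrt{\Lambda/n}$. By Pinsker's inequality and (7),
$$e_k^2\le\big(Q_kg^{(k+1)}-Q_{k+B}g^{(k+1)}\big)^2\le\tfrac12(d_{k+B}-d_k).$$
These terms telescope to at most $Bd/2$. Each of the at most $B$ remaining terms is bounded by $\frac12\mathrm{KL}(P\|Q_k)\le d/2$, again by (7). This proves (6).

**Summing over arms and epochs.** If $\rho=\sqrt N$, constraint (2) makes every $e_k$ zero on $G$. So suppose $\rho^4=H(N)$.

Let $\chi^2=\sum_cP(c)^2/Q^0(c)-1\ge0$. By Jensen's inequality, $d\le\ln(1+\chi^2)$. A binomial variable $Z$ with parameters $n,p$ satisfies $\mathbb E[1/(Z+1)]\le1/((n+1)p)$. Hence
$$\mathbb E\chi^2\le\frac{n+N}{n+1}-1\le\frac Nn.$$

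Let $F_i$ be the event that arm $i$ is pulled at least $n$ times, and let $q_i=\Pr(F_i)$. Then $\sum_inq_i\le T$. Jensen's inequality, conditionally on $F_i$, gives for that arm
$$\mathbb E[\mathbf 1_{F_i}\,nd]\le\psi(nq_i),\qquad\psi(y)=y\ln(1+N/y),\quad\psi(0)=0.$$
The function $\psi$ is concave and increasing, so the sum over the arms is at most $K\psi(T/K)=H(N)$. There are at most $\log_2(2T)\le\Lambda$ epochs. By (6), for every layer $j$,
$$\mathbb E\Big[\mathbf 1_G\sum_{\text{pulls after round }K}e^2\Big]\le2\Lambda\rho_j^2. \tag{8}$$

**The regret of one round.** Fix $t>K$. For every arm, pulled or not, set
$$e_{i,j}=\Big(|Q_{i,j}g_j-P_i(g_j\circ\pi_j)|-2\rho_j\sqrt{\Lambda/n_i}\Big)_+,\qquad\bar e_i=\sum_ja_je_{i,j},\qquad\beta_i=2W\sqrt{\Lambda/n_i}.$$
Then $-\bar e_i\le U_i-y_i\le2\beta_i+\bar e_i$. Since $p_\iota\ge1/K$, the sampling rule satisfies
$$\frac1{p_i}\le K+\gamma(U_\iota-U_i)\ \text{ for all }i,\qquad\sum_ip_i(U_\iota-U_i)\le\frac K\gamma.$$

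Let $*$ be an arm that maximizes $y_i$. By the inequality of arithmetic and geometric means,
$$y_*-U_*\le\bar e_*\le\frac\gamma4p_*\bar e_*^2+\frac1{\gamma p_*}\le\frac\gamma4p_*\bar e_*^2+\frac K\gamma+U_\iota-U_*.$$
Similarly, $\bar e_i\le\gamma\bar e_i^2/4+1/\gamma$. Therefore
$$\begin{aligned}y_*-\sum_ip_iy_i&=(y_*-U_\iota)+\sum_ip_i(U_\iota-U_i)+\sum_ip_i(U_i-y_i)\\&\le\frac{3K}\gamma+\sum_ip_i\Big(2\beta_i+\frac\gamma2\bar e_i^2\Big).\end{aligned} \tag{9}$$
This inequality does not require $G$. Its last sum is the conditional expectation of the corresponding term for the pulled arm.

**Summing over rounds.** The $u$-th pull of an arm, $u\ge2$, is made in an epoch $n\ge u/2$. By the Cauchy–Schwarz inequality over the arms,
$$\sum_{t>K}\beta_{A_t}\le2W\sqrt\Lambda\cdot2\sqrt{2KT}\le6W\sqrt{\Lambda KT}.$$

We also have $\bar e_i^2\le W\sum_ja_je_{i,j}^2/\rho_j$ and $\bar e_i\le W$. Using (8) on $G$,
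$$\mathbb E\sum_{t>K}\bar e_{A_t}^2\le2\Lambda W^2+TW^2\Pr(G^c)\le3\Lambda W^2.$$

The first $K$ rounds cost at most $KW$. Summing (9) and inserting the value of $\gamma$, the regret is at most
$$KW+\frac{3KT}\gamma+12W\sqrt{\Lambda KT}+\frac32\gamma\Lambda W^2\le18W\sqrt{\Lambda KT}.\qquad\square$$

### B. Proof of Theorem 3

We bound the regret averaged over a random instance, so we may assume that the policy is deterministic. Put
$$\delta=\frac18\sqrt{\frac{KM}T},\qquad\eta=\frac r{8\sqrt M},\qquad\tau=\Big\lceil\frac T{r^2}\Big\rceil.$$
Since $r^2\le M\le T/K$, we have $\delta,\eta\le1/8$ and $\tau\le2T/r^2$.

**The arms.** Draw independent uniform signs $\theta_{i,x,\ell}$ for $i\in[K]$, $x\in[M]$ and $\ell\in[L]$. Arm $i$ returns $(x,s)$, where $x$ is uniform and, given $x$, the signs $s_\ell$ are independent with means $\delta\theta_{i,x,\ell}$.

**The decision maker.** Split the rounds into phases $q=0,1,\dots$ of length $\tau$, the last one possibly shorter. Each phase has a secret arm $I$ and a vector $\phi$. The *record* consists of all secret arms, vectors $\phi$, pulls and rewards so far. Let $m_{i,x,\ell}$ be the conditional mean of $\theta_{i,x,\ell}$ given the record.

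At the start of phase $q$, the decision maker sets $\ell=1+(q\bmod L)$ and draws $I$ uniformly. Given $\theta$ and the record, it then draws independent signs $\phi_x$ with means
$$\eta\,(\theta_{I,x,\ell}-m_{I,x,\ell}).$$
It announces $h_{\phi,\ell}$ throughout the phase. For each fixed $\theta$, this is an admissible randomized rule.

The likelihood of a record is a product of factors that each involve at most one entry of $\theta$. Hence the entries of $\theta$ remain independent given the record. It follows that, given the earlier record and $I$, the vector $\phi$ is uniform and independent of the parameters of the arms other than $I$.

Fix a phase, of length $\tau'\le\tau$, and drop its index $\ell$ from the notation. Unless stated otherwise, $m_{i,x}$ is evaluated at the start of the phase.

**Much uncertainty remains.** Each conditional mean is a martingale started at $0$. Consider an entry $\theta$ with current mean $m$, and suppose we observe a sign $\sigma$ whose mean given $\theta$ is $u\theta+w$. The martingale increment has variance
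$$\frac{\mathrm{Cov}(\theta,\sigma)^2}{\mathrm{Var}(\sigma)}=\frac{u^2(1-m^2)^2}{1-(um+w)^2}.$$
This is at most $\delta^2$ for a reward, where $u=\delta$ and $w=0$. It is at most $\eta^2$ for a sign $\phi_x$, where $u=\eta$ and $w=-\eta m$.

Among the $KM$ entries with index $\ell$, each round updates one, and each earlier phase with this index updates $M$. Since $q<T/\tau\le r^2$, there are at most $r^2/L$ such phases. Thus
$$\mathbb E\,\frac1{KM}\sum_{i,x}m_{i,x}^2\le\frac{\delta^2T}{KM}+\frac{\eta^2r^2}{KL}=\frac1{64}+\frac{r^4}{64KML}\le\frac1{32}.$$
Let $v_i=\frac1M\sum_x(1-m_{i,x}^2)\le1$. Since $I$ is uniform and independent of the earlier record,
$$\mathbb Ev_I\ge31/32. \tag{10}$$

**The secret arm is hard to find.** Condition on the record before the phase. Let $\mathbb P_i$ be the law of the phase given $I=i$. Let $\mathbb P_0$ be its law when $\phi$ is instead drawn uniformly and independently of $\theta$. The vector $\phi$ has the same distribution under all these laws.

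Given $\phi$, the posteriors of $\theta$ under $\mathbb P_0$ and $\mathbb P_i$ are products that differ only in the entries $\theta_{i,x}$ with index $\ell$. Their log-odds differ by
$$\Big|\ln\frac{1+\phi_x\eta(1-m_{i,x})}{1+\phi_x\eta(-1-m_{i,x})}\Big|\le\frac{2\eta}{1-2\eta}\le\frac{8\eta}3.$$
Each later reward adds the same amount to both log-odds. The mean of a sign with log-odds $\lambda$ is $\tanh(\lambda/2)$. So the two posterior means stay within $4\eta/3$ of each other throughout the phase.

Consequently, the next reward of any arm other than $i$ has the same conditional law under $\mathbb P_0$ and $\mathbb P_i$. For arm $i$, only the law of $s_\ell$ given $x$ differs. The relative entropy between signs with means $\mu,\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Here this is at most
$$\frac{(4\delta\eta/3)^2}{1-\delta^2}\le2\delta^2\eta^2.$$

We now follow the argument of [4]. Let $\tau_i$ be the number of pulls of arm $i$ in the phase. By the chain rule, the laws of the policy's observations satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\delta^2\eta^2\,\mathbb E_0\tau_i$. Pinsker's inequality gives
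$$\mathbb E_i\tau_i\le\mathbb E_0\tau_i+\tau'\delta\eta\sqrt{\mathbb E_0\tau_i}.$$
Average over $i$, using $\sum_i\tau_i=\tau'$, and then over the record:
$$\mathbb E\tau_I\le\frac{\tau'}K+\tau'\delta\eta\sqrt{\frac\tau K}\le\tau'\Big(\frac12+\frac1{32}\Big). \tag{11}$$

**The secret arm is better.** The value of arm $i$ in the phase is
$$P_ih_{\phi,\ell}=\frac1{4M}\sum_x(1+\phi_x)+\frac\delta4(Y_i+Y_i'),\qquad Y_i=\frac1M\sum_x\phi_x\theta_{i,x},\quad Y_i'=\frac1M\sum_x\theta_{i,x}.$$
The first term is the same for all arms. Given the earlier record and $I$, the variable $Y_i$ is an average of $M$ independent signs and has mean $\eta v_I\mathbf 1\{i=I\}$. Unconditionally, $Y_i'$ is an average of $M$ independent uniform signs.

Let $\xi=\max_i|Y_i+Y_i'-\eta v_I\mathbf 1\{i=I\}|$. The maximal inequality for sub-Gaussian variables, applied to each of the two families, gives
$$\mathbb E\xi\le2\sqrt{2\ln(2K)/M}\le4\sqrt{\ln K/M}.$$

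The regret in a round of the phase is at least
$$P_Ih_{\phi,\ell}-P_{A_t}h_{\phi,\ell}\ge\frac\delta4\big(\eta v_I\mathbf 1\{A_t\ne I\}-2\xi\big).$$
By (10) and (11), $\mathbb E[v_I(\tau'-\tau_I)]\ge\tau'\,\mathbb Ev_I-\mathbb E\tau_I\ge2\tau'/5$. The expected regret of the phase is therefore at least
$$\frac{\delta\tau'}4\Big(\frac{2\eta}5-8\sqrt{\frac{\ln K}M}\Big)=\frac{\tau'}{640}\sqrt{\frac KT}\,\Big(r-160\sqrt{\ln K}\Big).$$
The phase lengths sum to $T$, and some fixed $\theta$ has regret at least the average. This proves the theorem. □
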